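# APPROXIMATING PROBABILISTIC VALUES IN EVERY NORM VIA LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic values are widely used in data valuation and are estimated from a limited number of utility evaluations. For many of them, Li and Yu (2024a) obtained an $(\epsilon,\delta)$-approximation in the 2-norm from $O(\frac{n}{\epsilon^2}\log\frac n\delta)$ evaluations, and Li et al. (2026) reduced this to $O(\frac{n}{\epsilon^2}\log\frac1\delta)$. We study the problem in every norm. For a class of semi-values that includes the Shapley and Banzhaf values, one least squares estimator is minimax optimal, up to constants, in all symmetric norms at once. For an arbitrary linear value and an arbitrary norm, an entropy quantity characterizes the minimax error up to factors logarithmic in the budget $T$ and independent of $n$. This covers all probabilistic values, symmetric or not, and distributional values on a finite database. In particular, a non-adaptive estimator with $T\operatorname{polylog}T$ evaluations always comes within a factor $O(\log T/\log\log T)$ of the best adaptive error with $T$ evaluations. We show that this factor cannot be improved.

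## 1 INTRODUCTION

Let $[n]$ index the data and let $U:2^{[n]}\to[-1,1]$ be a utility function, such as the accuracy of a model trained on a subset. Write $s=|S|$. Given non-negative weights with $\sum_s\binom{n-1}{s-1}p_s=1$, the probabilistic value of data point $i$ is

$$\phi_i(U)=\sum_{S\subseteq[n]\setminus i}p_{s+1}\,\big(U(S\cup i)-U(S)\big).\tag{1}$$

It is a semi-value if $p_s=\int t^{s-1}(1-t)^{n-s}\,d\mu(t)$ for a probability measure $\mu$ on $[0,1]$. The uniform measure gives the Shapley value and $\mu=\delta_{1/2}$ gives the Banzhaf value.

Li and Yu (2024a, Proposition 4) proved that their estimator GELS has 2-norm error at most $\epsilon$ with probability $1-\delta$ after $O(\frac{\tau(n)n}{\epsilon^2}\log\frac n\delta)$ evaluations. The factor $\tau(n)$ is bounded if $\int\frac{d\mu}{t(1-t)}<\infty$, and is of order $\log^2n$ for the Shapley value. Li and Yu (2024b) removed this factor for the usual Beta Shapley values. The best published bound we know is $O(\frac n{\epsilon^2}\log\frac1\delta)$ (Li et al. 2026).

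Many tasks call for a different norm. Misallocated payments are measured by the 1-norm. The loss from selecting the $s$ apparently best data is controlled by the sum of the $s$ largest errors. Pricing a given collection of groups leads to a norm with no symmetry at all. Our contributions are as follows.

1. For every semi-value with $\int\frac{d\mu}{\sqrt{t(1-t)}}<\infty$, we determine the minimax error in every symmetric norm up to constants, jointly in $n$, the budget and $\delta$. One estimator attains it without knowing the norm. See Algorithm 1 and Theorem 1.
2. For every linear value and every norm, we characterize the minimax error up to logarithms of the budget, and give a non-adaptive estimator that meets the characterization. See Algorithm 2 and Theorem 2.
3. We determine how much adaptivity can reduce the error when the non-adaptive budget is larger by at least a polylogarithmic factor. See Corollary 1 and Proposition 1.

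## 2 BACKGROUND

Let $\Omega$ be a finite family of coalitions. A *linear value* is any linear map $A:\mathbb R^\Omega\to\mathbb R^d$. Examples are Eq. (1), its asymmetric versions (Weber 1988), interaction indices, and distributional values (Ghorbani et al. 2020) for a finitely supported data distribution.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. Let $\operatorname{err}(T,\delta)$ be the infimum of all $\epsilon$ for which some randomized estimator $\hat\phi$, using at most $T\ge1$ exact evaluations of $U$, satisfies

$$P(\|\hat\phi-AU\|>\epsilon)\le\delta\qquad\text{for all }U\in[-1,1]^\Omega.\tag{2}$$

The estimator may choose each coalition after seeing earlier answers. We write $\operatorname{err}^{\rm na}$ for the same quantity over non-adaptive estimators. Throughout, $\delta\le1/200$ and $L=\log(1/\delta)$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

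Musco and Witter (2025) and Liu et al. (2026) give 2-norm guarantees that adapt to the utility function. For the Banzhaf value in the $\infty$-norm, Wang and Jia (2023) prove an upper bound of $O(\epsilon^{-2}\log\frac n\delta)$ and a lower bound of $\Omega(1/\epsilon)$ evaluations. Hu et al. (2022) relate the estimation of many bounded linear statistics to metric entropy, for a fixed sampling distribution and up to a factor $\epsilon^{-2}$. Heinrich (2024) showed that, on other input classes, adaptive evaluations can reduce the error of a linear problem by a power of $T$. Krieg et al. (2024) bound the gain for arbitrary linear measurements and ask what happens for function evaluations.

We borrow several ideas. Our $q$-norm rates mirror those of Donoho and Johnstone (1994) for Gaussian sequences. Truncating at a level tied to the confidence follows Catoni (2012). Fitting an estimate to finitely many linear tests follows Juditsky and Nemirovski (2020). Moduli of continuity and entropies are classical measures of difficulty (Donoho 1994; Yang and Barron 1999). Lemma 5 is in the spirit of direct-sum arguments in information complexity (Bar-Yossef et al. 2004).

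## 3 MAIN RESULTS

We first treat semi-values in symmetric norms, where everything is explicit. We then allow any value and any norm, and finally examine adaptivity. All proofs are in the appendices.

### 3.1 WHEN THE NORM IS SYMMETRIC

Put $b(t)=\sqrt{t(1-t)}$ and $h=\int d\mu/b$. We have $h=2$ for the Banzhaf value and $h=\pi$ for the Shapley value. Moreover, $h$ is finite for Beta$(\alpha,\beta)$ with $\alpha,\beta>\frac12$, and whenever $\int\frac{d\mu}{t(1-t)}<\infty$. With $\beta_s=s\log(en/s)$, define

$$\mathcal X=\Big\{x\in\mathbb R^n:\ \sum_{i\in I}x_i^2\le\min\Big(1,\frac{\beta_{|I|}+L}{T}\Big)\text{ for all non-empty }I\subseteq[n]\Big\},$$

$$\mathcal L=\Big\{\lambda\in T^{-1/2}\mathbb Z^n\setminus\{0\}:\ \frac{\beta_{|\operatorname{supp}\lambda|}+L}{T}\le\|\lambda\|_2^2\le1\Big\}.$$

**Algorithm 1: Least squares estimator for all symmetric norms**

*Input:* $\mu$, $T$ and $\delta$.

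1. For $r=1,\dots,T$, draw $t_r$ from $d\mu/(hb)$. Form $S_r$ by including each data point independently with probability $t_r$, and evaluate $U(S_r)$.
2. Put $\xi_{r,i}=(\mathbb 1_{i\in S_r}-t_r)/b(t_r)$ and
$$\Phi(\lambda)=\frac1T\sum_rU(S_r)\sum_i\lambda_i\,\xi_{r,i}\,\mathbb 1_{|\lambda_i|\le b(t_r)}.$$
3. Return $\hat\phi=h\hat y$, where $\hat y$ solves the following problem (return $0$ if it is infeasible):
$$\min_y\|y\|_2^2\quad\text{s.t.}\quad|\Phi(\lambda)-\langle\lambda,y\rangle|\le9\|\lambda\|_2^2\ \text{ for all }\lambda\in\mathcal L.\tag{3}$$

**Theorem 1.** *Consider a semi-value with $h<\infty$.*

*(i) For all $n$, $T$ and $U$, Algorithm 1 satisfies $\hat\phi-\phi(U)\in72h\,\mathcal X$ with probability at least $1-\delta$.*

*(ii) There are a universal constant $c>0$, and constants $c_\mu>0$ and $n_\mu$, such that for $n\ge n_\mu$, $T\le e^{c_\mu n}$ and every symmetric norm,*
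$$\operatorname{err}(T,\delta)\ge c\max_{x\in\mathcal X}\|x\|.$$

Some restriction on $T$ is necessary in (ii), since $2^n$ evaluations give the exact value. Within the stated range, and for $\epsilon$ below a small constant, the following numbers of evaluations are necessary and sufficient, up to constants depending on $\mu$ and $q$.

| Norm | Number of evaluations |
|---|---|
| $q$-norm, $1\le q\le2$ | $n^{2/q-1}(n+L)/\epsilon^2$ |
| $q$-norm, $2<q<\infty$ | $\big(s^{2/q}\log\frac{en}s+L\big)/\epsilon^2$, where $s=\min(n,\epsilon^{-2q/(q-2)})$ |
| Sum of the $s$ largest absolute entries ($\infty$-norm if $s=1$) | $s\big(s\log\frac{en}s+L\big)/\epsilon^2$ |

**Remark 1.** In the 2-norm, the product $nL$ of Li et al. (2026) becomes the sum $n+L$. That upper bound alone could also be derived from the mean estimator of Lugosi and Mendelson (2019). Theorem 1 makes a single output optimal in all symmetric norms on one event.

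**Remark 2.** The function $\Phi$ is a sum over coordinates. A violated constraint of (3) can therefore be found by dynamic programming on the integers $|\operatorname{supp}\lambda|\le n$ and $T\|\lambda\|_2^2\le T$. So (3) is a convex program with a separation oracle that runs in time polynomial in $n$ and $T$.

### 3.2 WHEN THE VALUE AND THE NORM ARE ARBITRARY

A *design of size $T$* consists of a set $J\subseteq\Omega$ with $|J|\le T$, to be evaluated exhaustively, and sampling rates $\pi\in\mathbb R_+^\Omega$ with $\sum_S\pi_S\le T$. Write $\langle f,x\rangle_\pi=\sum_S\pi_Sf_Sx_S$ and $\|x\|_\pi^2=\langle x,x\rangle_\pi$, and put

$$\mathcal Q=\{x\in[-1,1]^\Omega:x=0\text{ on }J\},\qquad B_k=\{x\in\mathcal Q:\|x\|_\pi^2\le k\}.$$

The design has *resolution $r$* if

- $\|Ax\|\le r$ for all $x\in B_L$, and
- for every $k\ge L$, the set $AB_k$ is covered by at most $e^k$ closed balls of radius $r$.

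Let $\mathcal E(T,\delta)$ be the infimum of the resolutions of designs of size $T$.

**Algorithm 2: Least squares estimator for any value and any norm**

*Input:* a design of size $T$ and resolution $r$, with $\pi$ increased so that $\sum_S\pi_S=T$, and an integer $M\ge2$.

1. Put $\ell=\lceil\log_MT\rceil$, $k_l=M^lL$ and $\mathcal P_0=\mathcal Q$.
2. For $l=1,\dots,\ell$, take the covering of $AB_{k_l}$. For each of its centers $z$, solve, if feasible,
$$\min_x\|x\|_\pi^2\quad\text{s.t.}\quad x\in\mathcal P_{l-1}\cap B_{k_l},\quad\|Ax-z\|\le r.\tag{4}$$
Collect one minimizer per center in $\mathcal F_l$, and set
$$\mathcal P_l=\{x\in\mathcal P_{l-1}:|\langle f,x\rangle_\pi|\le k_{l-1}\text{ for all }f\in\mathcal F_l\}.$$
3. Evaluate $U$ on $J$ and on $9M^2T$ independent draws from $\pi/T$. For each $f\in\bigcup_l\mathcal F_l$, let $\hat u_f$ be $T$ times the sample mean of $f_SU(S)$.
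4. Find $\hat U\in[-1,1]^\Omega$ that equals $U$ on $J$ and satisfies $|\langle f,\hat U\rangle_\pi-\hat u_f|\le k_{l-1}$ for all $l$ and $f\in\mathcal F_l$. Return $A\hat U$, or $0$ if there is no such $\hat U$.

**Theorem 2.** *For every linear value, every norm, and all integers $T\ge1$ and $M\ge2$:*

*(i) Algorithm 2 yields*
$$\operatorname{err}^{\rm na}(10M^2T,\delta)\le\big(4\lceil\log_MT\rceil+2\big)\,\mathcal E(T,\delta).$$

*(ii) Conversely,*
$$\operatorname{err}(T,\delta)\ge\tfrac1{304}\,\mathcal E\big(1552\,T\lceil\log_22T\rceil,\delta\big).$$

**Remark 3.** None of the factors depends on $d$ or $|\Omega|$. This matters because $\log|\Omega|$ is of order $n$ for probabilistic values.

The difficulty lies in (ii). A packing that defeats one design need not defeat an adaptive estimator, which may locate the packing and concentrate its evaluations there. We superpose many packings inside one bounded utility function, so that the estimator has to divide its budget among them.

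### 3.3 WHEN ADAPTIVITY HELPS

**Corollary 1.** *There is a universal $C$ such that, for every linear value, every norm and every integer $R\ge(C\log2T)^2$,*
$$\operatorname{err}^{\rm na}(RT,\delta)\le C\Big(1+\frac{\log T}{\log R}\Big)\operatorname{err}(T,\delta).$$

So $T^{1+\gamma}$ non-adaptive evaluations lose only a factor $O(1/\gamma)$ for fixed $\gamma\in(0,1)$ and large $T$. With $O(T\log^2T)$ evaluations the factor is $O(\log T/\log\log T)$. This trade-off is sharp.

**Proposition 1.** *For every $\ell\ge3$ and every power of two $W\ge2$, there are a linear value, a norm and a budget $T=O(\ell^7\log^2W)\,W^{\ell-1}$ such that*
$$\operatorname{err}(T,\tfrac1{200})\le6\qquad\text{and}\qquad\operatorname{err}^{\rm na}(W^\ell,\tfrac1{200})\ge\ell-2.$$

**Remark 4.** Let $W$ be at least a large fixed power of $\ell$, and take $R=\lfloor\sqrt W\rfloor$. Then $RT\le W^\ell$ and $\ell=\Theta(\log T/\log R)$, which matches Corollary 1. The value in this example is not a semi-value.

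## 4 CONCLUSION

For the standard semi-values, one least squares estimator is optimal in all symmetric norms. For arbitrary values and norms, $\mathcal E$ governs the minimax error up to logarithms of the budget. Algorithm 2 is efficient only in utility evaluations, as its computation may take exponential time. We do not know whether the logarithm in Theorem 2(ii) is needed. Our results concern the worst case over bounded utilities, and we have not run experiments.

## REFERENCES

Bar-Yossef, Z., T. S. Jayram, R. Kumar, and D. Sivakumar (2004). "An Information Statistics Approach to Data Stream and Communication Complexity". *Journal of Computer and System Sciences* 68.

Catoni, O. (2012). "Challenging the Empirical Mean and Empirical Variance: A Deviation Study". *Annales de l'IHP Probabilités et Statistiques* 48.

Donoho, D. L. (1994). "Statistical Estimation and Optimal Recovery". *Annals of Statistics* 22.

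Donoho, D. L. and I. M. Johnstone (1994). "Minimax Risk over $\ell_p$-Balls for $\ell_q$-Error". *Probability Theory and Related Fields* 99.

Ghorbani, A., M. Kim, and J. Zou (2020). "A Distributional Framework for Data Valuation". *ICML*.

Heinrich, S. (2024). "Randomized Complexity of Parametric Integration and the Role of Adaption I. Finite Dimensional Case". *Journal of Complexity* 81.

Hu, L., C. Peale, and O. Reingold (2022). "Metric Entropy Duality and the Sample Complexity of Outcome Indistinguishability". *ALT*.

Juditsky, A. and A. Nemirovski (2020). "On Polyhedral Estimation of Signals via Indirect Observations". *Electronic Journal of Statistics* 14.

Krieg, D., E. Novak, and M. Ullrich (2024). "On the Power of Adaption and Randomization". arXiv:2406.07108.

Latała, R. and K. Oleszkiewicz (1994). "On the Best Constant in the Khinchin–Kahane Inequality". *Studia Mathematica* 109.

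Li, W. and Y. Yu (2024a). "Faster Approximation of Probabilistic and Distributional Values via Least Squares". *ICLR*.

Li, W. and Y. Yu (2024b). "One Sample Fits All: Approximating All Probabilistic Values Simultaneously and Efficiently". *NeurIPS*.

Li, W., Y. Yu, and B. K. H. Low (2026). "Adalina: Adaptive Linear Approximation for the Shapley Value and Beyond". *ICML*. arXiv:2604.08438.

Liu, Z., K. Lee, Y. Zhang, and W. Tang (2026). "First-Order Efficiency for Probabilistic Value Estimation via A Statistical Viewpoint". arXiv:2605.02827.

Lugosi, G. and S. Mendelson (2019). "Sub-Gaussian Estimators of the Mean of a Random Vector". *Annals of Statistics* 47.

Musco, C. and R. T. Witter (2025). "Provably Accurate Shapley Value Estimation via Leverage Score Sampling". *ICLR*.

Wang, J. T. and R. Jia (2023). "Data Banzhaf: A Robust Data Valuation Framework for Machine Learning". *AISTATS*.

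Weber, R. J. (1988). "Probabilistic Values for Games". In: *The Shapley Value*. Cambridge University Press.

Yang, Y. and A. Barron (1999). "Information-Theoretic Determination of Minimax Rates of Convergence". *Annals of Statistics* 27.

## A PROOFS FOR THE TWO ESTIMATORS

*Proof of Theorem 1(i).* Consider one sample $(t,S,\xi)$ and write $b=b(t)$. Given $t$, the $\xi_i$ are independent with mean $0$ and variance $1$. They satisfy $|\xi_i|\le1/b$, $\mathbb E[|\xi_i|\mid t]=2b$ and
$$\mathbb E[U(S)\xi_i\mid t]=b\,\mathbb E[U(S\cup i)-U(S\setminus i)\mid t].$$
Hence $y:=\mathbb E[U(S)\xi]$ equals $\phi(U)/h$, and $\|y\|_2\le1$ by Bessel's inequality.

Let $\|\lambda\|_2\le1$ and $Z=\sum_i\lambda_i\xi_i\mathbb 1_{|\lambda_i|\le b}$. The summands are bounded by $1$, so $\mathbb Ee^{\pm Z}\le e^{\|\lambda\|_2^2}\le1+2\|\lambda\|_2^2$. As $|U|\le1$,
$$\mathbb E[e^{UZ}-1-UZ]\le\mathbb E[e^{|Z|}-1-|Z|]\le\mathbb E[e^Z+e^{-Z}-2]\le4\|\lambda\|_2^2.$$
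The bias from truncation is
$$|\mathbb E[UZ]-\langle\lambda,y\rangle|\le\mathbb E\sum_i2b|\lambda_i|\mathbb 1_{b<|\lambda_i|}\le2\|\lambda\|_2^2.$$
Thus $\mathbb Ee^{UZ}\le\exp(\langle\lambda,y\rangle+6\|\lambda\|_2^2)$. For $\lambda\in\mathcal L$ with support size $s$, Markov's inequality gives
$$P\big(\Phi(\lambda)-\langle\lambda,y\rangle>9\|\lambda\|_2^2\big)\le e^{-3T\|\lambda\|_2^2}\le\delta e^{-\beta_s}e^{-2T\|\lambda\|_2^2}.$$
Since $\binom ns\le e^{\beta_s}$ and $\sum_{j\in\mathbb Z\setminus0}e^{-2j^2}<\frac12$, these probabilities sum to less than $\delta$. The set $\mathcal L$ is symmetric and $\Phi$ is odd, so $y$ is feasible for (3) with probability at least $1-\delta$.

On this event, $x=\hat y-y$ satisfies $\|x\|_2\le2$ and $\langle\lambda,x\rangle\le18\|\lambda\|_2^2$ for all $\lambda\in\mathcal L$. Fix $I$ with $x_I\ne0$ and put $a=\sqrt{(\beta_{|I|}+L)/T}$. If $a>\frac12$, then $\|x_I\|_2\le4\min(1,a)$. Otherwise, obtain $\lambda$ by rounding the non-zero entries of $ax_I/\|x_I\|_2$ away from zero to $T^{-1/2}\mathbb Z$. Then
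$$a\le\|\lambda\|_2\le a+\sqrt{|I|/T}\le2a\le1.$$
As $\beta_s$ is increasing, $\lambda\in\mathcal L$. Therefore $a\|x_I\|_2\le\langle\lambda,x\rangle\le72a^2$, and $x\in72\mathcal X$. □

*Proof of Theorem 2(i).* We first show by induction that
$$\|Ax\|\le(2l+1)r\qquad\text{for all }x\in\mathcal P_l\cap B_{k_l}.\tag{5}$$
For $l=0$ this is part of the definition of resolution. For $l\ge1$, the point $x$ is feasible in (4) for some center. Let $f\in\mathcal F_l$ be the corresponding minimizer. The feasible set is convex, so
$$\|f\|_\pi^2\le\langle f,x\rangle_\pi\le k_{l-1}.$$
Thus $f\in\mathcal P_{l-1}\cap B_{k_{l-1}}$. Since $\|Ax-Af\|\le2r$, (5) follows.

For $f\in\mathcal F_l$, the variable $f_SU(S)$ is bounded by $1$ and has second moment at most $v=k_l/T$. Bernstein's inequality at deviation $v/M$ gives
$$P\big(|\hat u_f-\langle f,U\rangle_\pi|>k_{l-1}\big)\le2\exp\Big(-\frac{9M^2T(v/M)^2}{2v+4v/(3M)}\Big)\le2e^{-3k_l}.$$
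As $|\mathcal F_l|\le e^{k_l}$, the function $U$ is feasible in step 4 except with probability at most $\sum_{l\ge1}2e^{-2k_l}\le\delta$. When it is feasible, $(U-\hat U)/2\in\mathcal P_\ell$. Finally, $B_{k_\ell}=\mathcal Q$ because $k_\ell\ge T$, so (5) bounds the error by $(4\ell+2)r$. □

## B LOWER BOUND FOR SYMMETRIC NORMS

In Appendices B and C, fix an estimator that satisfies (2) with at most $T$ evaluations and never repeats one. Its *transcript* consists of its random seed and the answers. Let $Q$ be the set of evaluated coalitions.

Given $\Omega'\subseteq\Omega$ and $G\in[-1,1]^\Omega$ supported on $\Omega'$, let $U$ consist of independent signs with means $G(S)$ on $\Omega'$, and zeros elsewhere. Write $P_G$ for the resulting law of the transcript. Given the transcript, the entries outside $Q$ keep their product law.

The letter $\sigma$ denotes independent uniform signs. For vectors $a_j$ in any normed space, Latała and Oleszkiewicz (1994) proved
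$$\mathbb E\Big\|\sum_j\sigma_ja_j\Big\|^2\le2\Big(\mathbb E\Big\|\sum_j\sigma_ja_j\Big\|\Big)^2.\tag{6}$$

**Lemma 1.** *Let $\|G'\|_\infty\le\frac12$ and $K=\mathrm{KL}(P_G\|P_{G'})$. Then*
$$K\le\tfrac43\,\mathbb E_G\sum_{S\in Q}(G(S)-G'(S))^2.$$
*Moreover, $P_G(E)\ge\frac12$ implies $P_{G'}(E)\ge\frac14e^{-2K}$.*

*Proof.* The divergence between signs with means $a$ and $a'$ is at most their $\chi^2$-divergence $(a-a')^2/(1-a'^2)$. The chain rule gives the first claim. Data processing gives $K\ge P_G(E)\log\frac1{P_{G'}(E)}-\log2$, hence the second. □

Now consider the setting of Theorem 1(ii), with $n$ large in terms of $\mu$. Scale the norm so that the coordinate vectors have norm $1$. Then $\rho:=\max_{x\in\mathcal X}\|x\|\ge T^{-1/2}$.

Since $h<\infty$, there is $\gamma>0$ with $\mu([2\gamma,1-2\gamma])\ge\frac34$. Let $\Omega'=\{S:\gamma n\le s\le(1-\gamma)n\}$ and assume $T\le2^{\gamma n/3}$. Put $n'=\lfloor n/2\rfloor$ and $\Delta_i=(\phi_{2i-1}-\phi_{2i})/2$ for $i\le n'$, and define $\hat\Delta$ from $\hat\phi$ in the same way. We pad vectors in $\mathbb R^{n'}$ with zeros.

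**Lemma 2.** *(a) For every $\theta\in\mathbb R^{n'}$ there is $G_\theta$ supported on $\Omega'$ with $\Delta(G_\theta)=\theta$ and $\|G_\theta\|_\infty\le3\|\theta\|_2$.*

*(b) With $\epsilon'=\epsilon+\rho/n$, every $G$ satisfies $P_G(\|\hat\Delta-\Delta(G)\|>\epsilon')\le\delta+e^{-T}/1000$.*

*Proof.* Let $w_s=(p_s+p_{s+1})/2$ and $\chi_i(S)=\mathbb 1_{2i-1\in S}-\mathbb 1_{2i\in S}$. By Eq. (1),
$$\Delta_i(G)=\sum_{S\in\Omega'}w_s\chi_i(S)G(S).$$
The number $\bar w=\sum_{S\in\Omega'}w_s|\chi_i(S)|$ is the probability that $1+\mathrm{Bin}(n-2,t)$ lies in $[\gamma n,(1-\gamma)n]$ when $t\sim\mu$. Hence $\frac12\le\bar w\le1$.

(a) The convex set $\{\Delta(G):\|G\|_\infty\le1\}$, with $G$ supported on $\Omega'$, has support function
$$\sum_{S\in\Omega'}w_s\Big|\sum_iv_i\chi_i(S)\Big|=\sum_{S\in\Omega'}w_s\,\mathbb E\Big|\sum_iv_i\sigma_i|\chi_i(S)|\Big|\ge\bar w\,\mathbb E\Big|\sum_iv_i\sigma_i\Big|\ge\frac{\|v\|_2}3.$$
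We used invariance under swaps within pairs, the triangle inequality and (6). So the set contains the Euclidean ball of radius $\frac13$.

(b) By symmetry of the norm, $\|\hat\Delta-\Delta(U)\|\le\|\hat\phi-\phi(U)\|$. On $\Omega'$ we have $w_s\le\frac12\binom{n-2}{s-1}^{-1}\le2^{-\gamma n}$, so $\sum_{S\in\Omega'}w_s^2\chi_i(S)^2\le2^{-\gamma n}$. By Hoeffding's inequality, $\|\Delta(U)-\Delta(G)\|_\infty\le n^{-2}T^{-1/2}$ except with probability
$$n\exp\big(-2^{\gamma n}/(2n^4T)\big)\le e^{-T}/1000.$$
The claim follows from $\|\cdot\|\le n\|\cdot\|_\infty$. □

*Proof of Theorem 1(ii).* Take a non-negative, non-increasing $x\in\mathcal X$ with $\|x\|=\rho$. Let $s_0$ be the number of $s\in[n]$ with $\beta_s\le L$. Let $x'$ keep the first $s_0$ entries of $x$, and put $z_s=x_{s+s_0}$, padded with zeros. Then $\rho\le\|x'\|+\|z\|$ and
$$\|x'\|_2^2\le2\min(1,L/T),\qquad\|z\|_2\le1,\qquad sz_s^2\le2\beta_s/T.$$
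It suffices to bound $\|x'\|$ and $\|z\|$ by universal multiples of $\epsilon'$, since the term $\rho/n$ can then be absorbed.

**The vector $x'$.** Let $\theta$ consist of the first $n'$ entries of $x'/12$. Lemmas 1 and 2(a) give $\mathrm{KL}(P_{G_\theta}\|P_0)\le\min(T,L)/6$. By Lemmas 1 and 2(b),
$$P_0(\|\hat\Delta-\theta\|\le\epsilon')\ge\tfrac14e^{-\min(T,L)/3}>\delta+e^{-T}/1000.$$
Applying Lemma 2(b) to $G=0$ now forces $\|\theta\|\le2\epsilon'$. As $n\le3n'$ and $x'$ is non-increasing, $\|x'\|\le72\epsilon'$.

**A prior for $z$.** Call each power of two $s\le n/32$, including $s=1$, a *level*. Take $s$ disjoint blocks of $g=\lfloor n/(2s)\rfloor\ge16$ coordinates in $[n']$, and consider the binary vectors with exactly one $1$ in each block and no others. Greedy selection gives a family $\mathcal C_s$ of such vectors that pairwise differ in at least $s/2$ blocks, hence in at least $s$ coordinates, with
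$$|\mathcal C_s|\ge g^s/(2^sg^{s/2})\ge g^{s/4}\ge e^{\beta_s/8}.$$
Draw $\omega_s\in\mathcal C_s$ uniformly and independently. Put $\theta_s=az_s\omega_s$ with $a=1/120$. A level is *low* if $\beta_s<T$ and *high* otherwise. Let $\theta_+$ be the sum of $\theta_s$ over the high levels, and set
$$G=G_{\theta_+}+\sum_{s\text{ low}}G_{\theta_s},\qquad\text{so that}\qquad\Delta(G)=\sum_s\theta_s.$$

We have $\langle\omega_s,\omega_{s'}\rangle\le\min(s,s')$, and the sum of $sz_s^2$ over levels is at most $2$. Hence
$$\|\theta_+\|_2^2\le2a^2\sum_{j\in\mathbb Z}2^{-|j|/2}\le16a^2,$$
so $\|G_{\theta_+}\|_\infty\le12a$. For a low level, $\|G_{\theta_s}\|_\infty\le3a\sqrt{2\beta_s/T}$. These bounds sum to at most $24a$, because $\beta_{2s}\ge\frac32\beta_s$ between levels. So $G$ and all its partial sums are bounded by $36a<\frac12$.

**The vector $z$.** Fix a level $s$ and condition on all other levels. Only one summand of $G$ depends on $\omega_s$, and it is bounded by $12a\sqrt{\beta_s/T}$. Apply Lemma 1 with $G'$ equal to $G$ minus this summand. The mutual information between $\omega_s$ and the transcript is then at most $192a^2\beta_s$. By Fano's inequality, any decoder recovers $\omega_s$ with probability at most
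$$8\big(192a^2+(\log2)/\beta_s\big)\le\tfrac14.$$

Let $v_1\ge v_2\ge\cdots$ be the absolute entries of $\hat\Delta-\Delta(G)$. Given $\hat\Delta$ and the other levels, at most one member of $\mathcal C_s$ leaves fewer than $s/2$ errors of size at least $az_s/2$. Therefore
$$P\big(v_{\lceil s/2\rceil}\ge az_s/2\big)\ge\tfrac34.$$
The event $E=\{\|v\|\le\epsilon'\}$ also has probability at least $\frac34$. Taking $s=1$ gives $z_1\le2\epsilon'/a$. For $i\le n/128$ there is a level $s\in[2i,4i)$, so $\mathbb E[v_i\mathbb 1_E]\ge az_{4i}/4$. Symmetric norms are convex and monotone in the absolute entries. Hence $\tilde z=(z_{4i})_{i\le n/128}$ satisfies $\|\tilde z\|\le4\epsilon'/a$.

Split the indices $j\ge4$ into residue classes modulo $256$. The entries of $z$ in each class, listed in order, are dominated by those of $\tilde z$. Thus $\|z\|\le3z_1+256\|\tilde z\|=O(\epsilon')$. □

## C LOWER BOUND FOR ARBITRARY NORMS

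We build a design from the given estimator. Let $a_S$ be the columns of $A$. Let $\pi^0_S$ be the probability that $S$ is evaluated when $U$ consists of uniform signs on all of $\Omega$, so $\sum_S\pi^0_S\le T$.

**Lemma 3.** *There is a set $J\supseteq\{S:\pi^0_S>\frac18\}$ with $|J|\le9T$ such that, with $\Omega'=\Omega\setminus J$,*
$$P_G(\|\hat\phi-AG\|\le17\epsilon)\ge\tfrac12\qquad\text{for all }G\in\mathcal Q.$$

*Proof.* Run the estimator on uniform signs. Given the transcript, $AU$ is a fixed vector plus the symmetric vector $Y_Q=\sum_{S\notin Q}\sigma_Sa_S$. So the conditional failure probability is at least $\frac12P(\|Y_Q\|>\epsilon)$. Consequently some fixed $Q_0$ with $|Q_0|\le T$ has $P(\|Y_{Q_0}\|>\epsilon)\le2\delta<\frac18$.

By (6) and the Paley–Zygmund inequality, $\|Y_{Q_0}\|$ exceeds half its mean with probability at least $\frac18$, unless it vanishes. Hence $\mathbb E\|Y_{Q_0}\|\le2\epsilon$.

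Put $J=Q_0\cup\{S:\pi^0_S>\frac18\}$. For $G\in\mathcal Q$, symmetrization and the contraction principle give $\mathbb E\|A(U-G)\|\le2\mathbb E\|Y_{Q_0}\|\le4\epsilon$. So $\|A(U-G)\|\le16\epsilon$ with probability at least $\frac34$. Combine this with (2). □

**Lemma 4.** *If $x\in\mathcal Q$ and $\|x\|_{\pi^0}^2\le L$, then $\|Ax\|\le16\epsilon$.*

*Proof.* In this proof only, take $\Omega'=\Omega$. Suppose $\|Ax\|>16\epsilon$. Choose $v$ of dual norm $1$ with $\langle v,Ax\rangle=\|Ax\|$, and put $c_S=\langle v,a_S\rangle$. After changing signs of entries of $x$, all $c_Sx_S\ge0$ and $g:=\sum_Sc_Sx_S>16\epsilon$. Consider the event
$$E=\Big\{\langle v,\hat\phi\rangle\le\sum_{S\in Q}c_SU(S)+\epsilon\Big\}\cap\Big\{\sum_{S\in Q}c_Sx_S\le\frac g2\Big\}.$$
Under $P_0$, the first condition fails with probability at most $2\delta$, by symmetry of the unevaluated signs. The second fails with probability at most $\frac14$, because $\pi^0\le\frac18$ on the support of $x$. So $P_0(E)\ge\frac12$. Lemma 1 gives $\mathrm{KL}(P_0\|P_{x/4})\le L/12$, and then $P_{x/4}(E)\ge\delta^{1/6}/4$.

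Let $U$ have mean $x/4$ and condition on a transcript in $E$. The sum $\sum_{S\notin Q}c_SU(S)$ has mean at least $g/8$. Its centered version $Y$ satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$, since each independent summand does. By Hölder's inequality,
$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge(\mathbb EY^2/12)^{1/2},$$
so $P(Y\ge0)\ge\frac1{12}$ by Cauchy–Schwarz. When $Y\ge0$, the error is at least $g/8-\epsilon>\epsilon$. Thus $\delta\ge\delta^{1/6}/48$, which is false for $\delta\le1/200$. □

The next lemma hides a random vector among independent copies of itself. Products of vectors are coordinatewise, and $\mathbb B(z,r)$ is the closed ball in $\mathbb R^d$.

**Lemma 5.** *Let $X$ be a finitely supported random element of $\mathcal Q$ with $\mathbb EX_S^2\le\eta$ for all $S$, where $\eta>0$. There is a finitely supported $\omega$, independent of $X$, which determines a set of* open *coalitions and a probability measure $\nu_\omega$ on $\mathbb R^d$, such that:*

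*(a) Each coalition is open with probability at least $\frac{15}{16}$.*

*(b) For each $x\in\mathcal Q$ there are $K(x,\omega)\ge0$ and $D(x,\omega)\in[0,1]^\Omega$, with $D=1$ on the open coalitions, for which*
$$\nu_\omega\big(\mathbb B(A(Dx),68\epsilon)\big)\ge\tfrac1{16}e^{-2K(x,\omega)}.$$

*(c) $\mathbb EK(X,\omega)\le192\eta T$.*

*Proof.* Let $N=\lceil1/(32\eta)\rceil$. Let $\operatorname{clip}$ be the projection onto $[-2,2]$, and let $\operatorname{cut}(u)=\min(1,(3-u)_+)$. For $x_1,\dots,x_N\in\mathcal Q$ define, coordinatewise,
$$F(x_1,\dots,x_N)=\tfrac14\operatorname{clip}\Big(\sum_lx_l\Big)\operatorname{cut}\Big(\sum_lx_l^2\Big)\ \in\ \tfrac12\mathcal Q.$$
Let $F^{-l}$ be the same expression with $x_l$ replaced by $0$. In each coordinate,
$$|F-F^{-l}|\le\tfrac14(|x_l|+2x_l^2)\le\tfrac34|x_l|.$$
Moreover, $F$ and all $F^{-l}$ vanish where $\sum_lx_l^2\ge4$. Hence, in each coordinate,
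$$\sum_l(F-F^{-l})^2\le\tfrac94.\tag{7}$$

Let $\omega=(X_2,\dots,X_N)$ consist of independent copies of $\sigma X$, where $\sigma$ is a single uniform sign. Write $F_\omega(x)=F(x,X_2,\dots,X_N)$. Call $S$ open if
$$\Big|\sum_{l\ge2}X_{l,S}\Big|\le1\qquad\text{and}\qquad\sum_{l\ge2}X_{l,S}^2\le1.$$
By the Chebyshev and Markov inequalities, this fails with probability at most $2(N-1)\eta\le\frac1{16}$. This proves (a).

The cut-off factor is the same for $x$ and $-x$, and $\operatorname{clip}$ is non-decreasing and 1-Lipschitz. Therefore
$$2\big(F_\omega(x)-F_\omega(-x)\big)=Dx$$
for some $D\in[0,1]^\Omega$ that equals $1$ on the open coalitions. Put
$$K(x,\omega)=\sum_\pm\mathrm{KL}\big(P_{F_\omega(\pm x)}\,\big\|\,P_{F_\omega(0)}\big).$$
Let $\nu_\omega$ be the law of $2(\hat\phi^+-\hat\phi^-)$, where $\hat\phi^\pm$ are independent outputs under $P_{F_\omega(0)}$. By Lemmas 1 and 3, both inequalities $\|\hat\phi^\pm-AF_\omega(\pm x)\|\le17\epsilon$ hold with probability at least $\frac1{16}e^{-2K(x,\omega)}$. This proves (b).

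Finally, put $X_1=\sigma X$ with a fresh sign and evaluate $F$ at $(X_1,\dots,X_N)$. Exchangeability, Lemma 1 and (7) give
$$\mathbb EK(X,\omega)=\frac2N\,\mathbb E\sum_l\mathrm{KL}(P_F\|P_{F^{-l}})\le\frac2N\cdot\frac43\cdot\frac94\,T\le192\eta T.$$
All $N$ divergences involve the evaluations made under the same law $P_F$, which is why (7) applies to an adaptive estimator. □

Call a non-empty finite set $\mathcal S\subseteq\mathcal Q$ *separated* if $\|A(x-x')\|>304\epsilon$ for all distinct $x,x'\in\mathcal S$. Put $m=2\lceil\log_22T\rceil$.

**Lemma 6.** *Let $\mathcal S$ be a random separated set taking finitely many values. Let $X$ be uniform in $\mathcal S$, and let $\eta=\max_S\mathbb EX_S^2$. Then*
$$\mathbb E\log|\mathcal S|\le4m+384\,m\eta T.$$

*Proof.* The case $\eta=0$ is trivial. By Lemmas 1 and 3, each ball $\mathbb B(Ax,17\epsilon)$ with $x\in\mathcal Q$ contains $\hat\phi$ with $P_0$-probability at least $\frac14e^{-8T/3}$. So $\log|\mathcal S|\le5T$ always.

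We apply Lemma 5 in $m$ rounds to remove the multiplier $D$. Start from the constant vector $d_1=m/2$. In round $r$, put $X^{(r)}=\min(1,d_r)X$. Since $|X^{(r)}|\le|X|$, Lemma 5 applies to the unconditional law of $X^{(r)}$ with the same $\eta$. Draw the resulting $\omega_r$ independently of $(\mathcal S,X,\omega_1,\dots,\omega_{r-1})$, and set
$$D_r=D(X^{(r)},\omega_r),\qquad K_r=K(X^{(r)},\omega_r),\qquad d_{r+1}=d_r-D_r\min(1,d_r).$$
Telescoping gives
$$X=\frac2m\sum_{r=1}^mD_rX^{(r)}+Z,\qquad Z=\frac2md_{m+1}X\in\mathcal Q.$$

If $S$ is open in at least $m/2$ rounds, then $d_{m+1,S}=0$. The $\omega_r$ are independent, so $P(Z_S\ne0)\le2^m16^{-m/2}=2^{-m}$. Hence the event $\|Z\|_{\pi^0}^2>1$, which we call *bad*, has probability at most $2^{-m}T$. Outside it, Lemma 4 gives $\|AZ\|\le16\epsilon$.

Let $\omega=(\omega_1,\dots,\omega_m)$. Let $\nu_\omega$ be the law of $\frac2m\sum_r\zeta_r$, where the $\zeta_r\sim\nu_{\omega_r}$ are independent. Outside the bad event, Lemma 5(b) gives
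$$\nu_\omega\big(\mathbb B(AX,152\epsilon)\big)\ge16^{-m}\exp\Big(-2\sum_rK_r\Big).$$

Given $(\mathcal S,\omega)$, the vector $X$ is still uniform in $\mathcal S$. By separation, the numbers
$$\alpha(x)=\tfrac12\nu_\omega\big(\mathbb B(Ax,152\epsilon)\big)+\frac1{2|\mathcal S|},\qquad x\in\mathcal S,$$
sum to at most $1$. Jensen's inequality thus gives $\mathbb E\log|\mathcal S|\le\mathbb E\log(1/\alpha(X))$. Bound $\alpha$ below by its second term on the bad event and by its first term otherwise. By Lemma 5(c),
$$\mathbb E\log|\mathcal S|\le\log2+m\log16+384\,m\eta T+5T^22^{-m}.$$
The claim follows from $2^m\ge4T^2$ and $m\ge2$. □

*Proof of Theorem 2(ii).* The expression $\mathbb E\big[\log|\mathcal S|-384mT\|X\|_q^2\big]$ is affine in the law of $\mathcal S$. It is affine and continuous in the probability vector $q$ on $\Omega$, which ranges over a compact simplex. By Lemma 6 and the minimax theorem, there is a single $q$ such that every separated set satisfies
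$$\log|\mathcal S|\le4m+384\,mT\max_{x\in\mathcal S}\|x\|_q^2.\tag{8}$$
Take $J$ from Lemma 3 and $\pi=8m\pi^0+768mTq$. This design has size $776mT=1552\,T\lceil\log_22T\rceil$.

If $k\le8mL$, Lemma 4 gives $\|Ax\|\le16\epsilon$ on $B_k$. This includes $k=L$. If $k>8mL$, then (8) bounds the size of any separated subset of $B_k$ by $e^{4m+k/2}\le e^k$. A maximal such subset gives a covering of $AB_k$ of radius $304\epsilon$. So the design has resolution $304\epsilon$. □

## D THE GAIN FROM ADAPTIVITY

*Proof of Corollary 1.* Let $T'=1552\,T\lceil\log_22T\rceil$ and $M=\lfloor R^{1/4}\rfloor$. For large $C$ we have $10M^2T'\le RT$ and $\log M\ge\frac18\log R$. Apply Theorem 2(i) with $T'$, and then Theorem 2(ii). □

*Proof of Proposition 1.* Arrange the coalitions in layers $k=0,\dots,\ell-1$. Layer $k$ consists of $W^{\ell-1-k}$ matrices, each with $W^{k+1}$ rows and $W^k$ columns. Write $U_{k,a}$ for the utilities in matrix $a$ of layer $k$. Let $H_{k,j}$, $0\le j<W^k$, be the columns of a Hadamard matrix of order $W^k$.

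For $0\le p<W^{\ell-1}$ and each $k$, write $p=aW^k+j$ with $0\le j<W^k$, and put
$$y_{p,k}=W^{-k}\,U_{k,a}H_{k,j}.$$
The linear value is the collection of all $y_{p,k}$. Its norm is $\max_p\sum_k|y_{p,k}|$, where $|y|$ is the average absolute entry of $y$. All entries lie in $[-1,1]$. By Parseval's identity, $\sum_p|y_{p,k}|^2\le1$ when $p$ ranges over the indices that use one matrix. So at most $\ell^2$ of these indices have $|y_{p,k}|\ge1/\ell$.

**An adaptive estimator.** Each entry of $y_{p,k}$ is an average of signed utilities, and $|y_{p,k}|$ is an average over rows. There are at most $2\ell W^{2\ell}$ such averages. Assign $N=O(\ell^3\log W)$ random samples to each. By Hoeffding's inequality, all sample averages are accurate to $1/\ell$ with probability at least $199/200$. Assume this event.

First estimate every $|y_{p,k}|$ to within $2/\ell$, by estimating the entries in its $N$ sampled rows. This takes $\ell W^{\ell-1}N^2$ evaluations. Flag $(p,k)$ if the estimate is at least $3/\ell$. Flagged pairs have $|y_{p,k}|\ge1/\ell$, and unflagged pairs have $|y_{p,k}|\le5/\ell$.

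Next, for each $p$, estimate all entries of $y_{p,k}$ in the layers strictly below its highest flagged layer. Output zero everywhere else. For each $p$, one layer contributes error at most $1$ and every other layer at most $5/\ell$. The total is at most $6$.

At most $\ell^2W^{\ell-1-k}$ indices are flagged in layer $k$, and each has at most $2W^k$ entries in lower layers. The second stage therefore takes at most $2\ell^3NW^{\ell-1}$ evaluations. The estimator stops if it would exceed this number.

**Non-adaptive estimators.** Draw $p$ uniformly. In each of its $\ell$ matrices, set every row to $\pm H_{k,j}^\top$ with independent uniform signs. Set all other utilities to zero. The entries of $y_{p,k}$ are then exactly these signs.

Fix any $W^\ell$ evaluations. The fractions of rows they touch in the matrices of $p$, summed over layers, have mean at most $1$. So this sum is at most $2$ with probability at least $\frac12$. In that case, flipping the signs of all untouched rows preserves the answers and moves the value by at least $2(\ell-2)$. The error is thus at least $\ell-2$ with probability at least $\frac14$. □

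## E RATES FOR SPECIFIC NORMS

Let $a_s=\min(1,(\beta_s+L)/T)$ and $\rho=\max_{x\in\mathcal X}\|x\|$. Let $x^{(s)}$ have $s$ entries equal to $\sqrt{a_s/s}$ and zeros elsewhere. Since $a_s$ is non-decreasing and $a_s/s$ is non-increasing, $x^{(s)}\in\mathcal X$. Together with Hölder's inequality, this gives $\rho=n^{1/q-1/2}\sqrt{a_n}$ for $1\le q\le2$, and $\rho=\sqrt{sa_s}$ for the sum of the $s$ largest absolute entries.

For $2<q<\infty$, we claim $\rho=\Theta_q(\max_s\|x^{(s)}\|_q)$. Any $x\in\mathcal X$, sorted by absolute value, satisfies
$$|x_i|\le\sqrt{a_1/i}+\sqrt{\min(1,\beta_i/T)/i}.$$
The first term has $q$-norm $O_q(\|x^{(1)}\|_q)$. For the second, let $s$ be the number of $i$ with $\beta_i\le T$. The indices $i\le s$ contribute $O_q(\|x^{(s)}\|_q)$, because $\log\frac{en}i\le\log\frac{en}s\cdot\log\frac{es}i$. The indices $i>s$, if any, contribute $O_q((s+1)^{1/q-1/2})=O_q(\|x^{(s+1)}\|_q)$. This proves the claim.

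Finally, $\max_s\|x^{(s)}\|_q\le\epsilon$ holds exactly when
$$T\ge\frac{s^{2/q}\log(en/s)+s^{2/q-1}L}{\epsilon^2}\qquad\text{for all }s\in[n]\text{ with }s<\epsilon^{-2q/(q-2)}.$$
The first term in the numerator is increasing in $s$ up to a factor depending on $q$, and the second is largest at $s=1$. Theorem 1 now gives the table in Section 3.1.
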